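\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{pf}{Proof}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Structural Controllability Criterion
for Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers continuous-time switched linear systems with freely
chosen switching, whose matrix entries are fixed zeros or parameters that
are independent within and across subsystems. By a theorem of Liu, Lin and
Chen, such a system is structurally controllable if and only if its colored
union graph has no nonaccessible vertex and no $S$-dilation. A short proof is
given, in which the $n$th power of the sum of the state matrices, $n$ being
the number of states, is adjoined as an extra input matrix. First, a
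parameter count shows that under accessibility this generically leaves the
controllable subspace unchanged. Second, a count of nonzero entries shows
that in the absence of $S$-dilations the enlarged system is controllable at
an explicit zero-one realization. An example illustrates the argument.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A switched linear system is steered both by its input and by the choice of
the active subsystem, so it can be controllable even when none of its
subsystems is. For numerically given matrices, controllability is decided by
a rank test of Kalman type \citep{SGL,XW}.

Often only the positions of the zero entries are known. One then asks for
structural controllability, that is, controllability for some values of the
remaining entries. For a single linear system this was characterized by
\citet{Lin} and \citet{SP}. For switched systems with independent parameters,
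\citet[Theorems 9 and 11]{LLC} gave a criterion in terms of a colored union
graph: every state vertex must be accessible, and there must be no
$S$-dilation. It has since been applied to input selection \citep{PP} and to
ensemble control \citep{Yin}.

The difficulty lies in sufficiency. The argument of \citet{LLC} passes to
weighted sums of the subsystems, but all these sums can be uncontrollable
while the criterion holds (see Subsection 3.3). \citet{ZXL} identified a gap
in that argument and gave a complete proof, to the author's knowledge the only
one so far. For this purpose they developed multi-layer dynamic graphs and
generalized stems, buds and cacti. These tools also yield a cactus criterion
and a lower bound on the generic dimension of the controllable subspace,
neither of which is treated here.

This paper proves the full criterion with no graph decomposition and no
expansion of determinants along walks. Let $A$ be the sum of the $n\times n$
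state matrices, and adjoin $A^n$ as an extra input matrix. There are two
steps. First, under accessibility the extra input generically contributes
nothing. This is a form of a theorem of \citet{HM}, and applying that theorem
to a sum of subsystems is an idea of \citet{LLC}. A direct proof is included.
Second, with the extra input, the realization that keeps only a matching
covering the state vertices is already controllable. The extra input and this
second step are the contribution of the paper. Beyond linear algebra, the
proof uses only the numerical rank test, Hall's marriage theorem and the
notion of transcendence degree. No result on structural controllability, not
even Lin's theorem, is assumed.

Section 2 fixes the notation and states the three standard facts. Section 3
contains the proof and an example, and Section 4 concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Switched Linear System and Structural Controllability}

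Consider the system
\begin{equation}\label{sys}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),
\end{equation}
with state $x(t)\in\mathbb{R}^n$, piecewise continuous input
$u(t)\in\mathbb{R}^r$ and piecewise constant switching signal
$\sigma(t)\in\{1,\ldots,m\}$. It is \emph{controllable} if any state can be
driven to any other in finite time by a suitable choice of $\sigma$ and $u$.
A \emph{word} is a product $W=A_{i_1}\cdots A_{i_k}$ with $k\ge0$, the empty
product being the identity.

\begin{lemma}[\citealp{SGL}]\label{rank}
For given real matrices $A_i,B_i$, system (\ref{sys}) is controllable if and
only if the columns of the matrices $WB_i$, over all words $W$ and all $i$,
span $\mathbb{R}^n$.
\end{lemma}

\begin{definition}
System (\ref{sys}) is \emph{structured} if each entry of
\[
H=[A_1,\ldots,A_m,B_1,\ldots,B_m]
\]
is a fixed zero or a free parameter, and no parameter occurs twice. A
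\emph{realization} is a choice $\theta\in\mathbb{R}^N$ of values for the $N$
parameters. The system is \emph{structurally controllable} if some realization
is controllable. The largest rank of $H$ over all realizations is denoted by
$g$-rank $H$.
\end{definition}

Call a realization \emph{generic} if its entries are algebraically
independent, that is, if no nonzero polynomial with rational coefficients
vanishes at it. There are only countably many such polynomials, so almost
every realization is generic. We use the following basic fact on transcendence
degree \citep[Chapter VIII]{Lang}: a field generated over $\mathbb{Q}$ by
$N-1$ elements does not contain $N$ algebraically independent elements.

\subsection{Graph Theory Preliminaries}

The following notions are those of \citet{LLC}.

\begin{definition}(\textit{Colored union graph})
The graph $\tilde{\mathcal G}$ has state vertices $x_1,\ldots,x_n$ and input
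vertices $u_1,\ldots,u_r$. It has an edge of color $i$ from $x_k$ to $x_j$
when $(A_i)_{jk}$ is free, and an edge of color $i$ from $u_k$ to $x_j$ when
$(B_i)_{jk}$ is free.
\end{definition}

Each edge $e$ thus carries its own parameter $\theta_e$. The end vertex of $e$
names the row of $H$ in which $\theta_e$ stands. The begin vertex and the
color together name the column.

\begin{definition}(\textit{Accessibility})
A state vertex is \emph{accessible} if some directed path, with edges of any
colors, leads to it from an input vertex.
\end{definition}

\begin{definition}(\textit{$S$-dilation and $S$-disjoint edges})
For a set $S$ of state vertices, let $T(S)$ be the set of pairs $(v,i)$ such
that an edge of color $i$ goes from $v$ into $S$. An \emph{$S$-dilation} is a
set $S$ with $|T(S)|<|S|$. Edges are \emph{$S$-disjoint} if no two have the
same end vertex, and no two have both the same begin vertex and the same
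color.
\end{definition}

In terms of $H$, the set $T(S)$ consists of the columns with a free entry in
some row of $S$, and $S$-disjoint edges are free entries in distinct rows and
distinct columns. The theorem of \citet{Hall} says that a finite family of
sets has distinct representatives if and only if, for every $k$, any $k$ of
the sets have at least $k$ elements in their union. Applied to the sets
$T(\{x_j\})$, it shows that there are $n$ $S$-disjoint edges if and only if
there is no $S$-dilation.

\section{Structural Controllability of Switched Linear Systems}

Put $A=A_1+\cdots+A_m$. For a realization $\theta$, define two spaces of
complex row vectors:
\begin{align*}
K(\theta)&=\{q\in\mathbb{C}^{1\times n}: qWB_i=0
   \text{ for all words $W$ and all $i$}\},\\
L(\theta)&=\{q\in K(\theta): qWA^n=0\text{ for all words $W$}\}.
\end{align*}
Both are invariant under right multiplication by each $A_i$, and hence by $A$.
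A real matrix has the same rank over $\mathbb{R}$ and over $\mathbb{C}$, so by
Lemma~\ref{rank} the realization is controllable if and only if $K(\theta)=0$.
The space $L(\theta)$ plays the same role when $A^n$ is adjoined as an input
matrix.

\subsection{Consequences of the Two Graphic Conditions}

Accessibility is used only in the following lemma.

\begin{lemma}\label{access}
If every state vertex is accessible and $\theta$ is generic, then
$K(\theta)=L(\theta)$.
\end{lemma}

\begin{pf}
It suffices to show that the map $q\mapsto qA$ has no nonzero eigenvalue on
$K(\theta)$. Indeed, the map is then nilpotent on this space of dimension at
most $n$, so $(qW)A^n=0$ for every $q\in K(\theta)$ and every word $W$.

Suppose that $qA=\lambda q$ with $0\ne q\in K(\theta)$ and $\lambda\ne0$.
Index the entries of $q$ by the state vertices, let $S=\{v:q_v\ne0\}$ and
$s=|S|$, and scale $q$ so that one entry equals $1$. Put $q_v=0$ for input
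vertices $v$. Read column by column, the equations $qA=\lambda q$ and
$q(B_1+\cdots+B_m)=0$ say that for every vertex $v$
\begin{equation}\label{eig}
\sum_{e:\,v\to w}\theta_e\,q_w=\lambda q_v ,
\end{equation}
where the sum is over the edges of all colors that begin at $v$.

Each $v\in S$ has an edge into $S$, because the right side of (\ref{eig}) is
nonzero. Some vertex outside $S$ also has an edge into $S$, because a path
leads from an input vertex to $S$. Choose one edge into $S$ for each of these
$s+1$ vertices. The parameter of a chosen edge occurs only in the equation of
its begin vertex, and its coefficient there is nonzero. Solving these $s+1$
equations shows that all $N$ parameters lie in the field generated over
$\mathbb{Q}$ by the unchosen parameters, the other $s-1$ nonzero entries of
$q$, and $\lambda$. The number of these generators is
\[
(N-s-1)+(s-1)+1=N-1,
\]
which contradicts the algebraic independence of the parameters. \qed
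\end{pf}

\begin{remark}
That accessibility generically excludes nonzero uncontrollable eigenvalues of
a linear system is due to \citet{HM}; see also \citet[Lemma 14.1]{Rein}. Its
formulation through the image of $A^n$ appears in \citet{vdW}. Treating
parameters as algebraically independent numbers is standard in the subject
\citep{Mur}.
\end{remark}

The next lemma uses only the second graphic condition. Its proof applies the
familiar device of choosing a vector of smallest support.

\begin{lemma}\label{match}
Suppose that $n$ $S$-disjoint edges are given. Let $\theta^\circ$ be the
realization equal to $1$ on these edges and to $0$ on all others. Then
$L(\theta^\circ)=0$.
\end{lemma}

\begin{pf}
Write $\|q\|_0$ for the number of nonzero entries of a vector $q$. At
$\theta^\circ$ the rows of $H$ are distinct standard unit vectors, so
$\|qH\|_0=\|q\|_0$. For $q\in L(\theta^\circ)$ all $qB_i$ vanish, and therefore
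\begin{equation}\label{count}
\|qA_1\|_0+\cdots+\|qA_m\|_0=\|q\|_0 .
\end{equation}
Suppose that $L(\theta^\circ)\ne0$, and take a nonzero $q$ in it with
$d=\|q\|_0$ as small as possible. Each $qA_i$ lies in $L(\theta^\circ)$, so
each term on the left of (\ref{count}) is $0$ or at least $d$. Hence exactly
one $qA_i$ is nonzero, and $qA$ equals it. Thus $qA$ is again a vector of
$L(\theta^\circ)$ with exactly $d$ nonzero entries. Repeating the argument
gives $\|qA^n\|_0=d>0$. But $qA^n=0$ by the definition of $L(\theta^\circ)$,
a contradiction. \qed
\end{pf}

\subsection{Criterion Based on Colored Union Graph}

The two lemmas concern different realizations, and one determinant connects
them. Statements c) and d) below are the criteria of Theorems 9 and 11 of
\citet{LLC}.

\begin{theorem}\label{main}
For the structured switched linear system (\ref{sys}), with all free
parameters independent, the following are equivalent:
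\begin{enumerate}
\item[a)] the system is structurally controllable;
\item[b)] every state vertex of $\tilde{\mathcal G}$ is accessible, and
$g$-rank $H=n$;
\item[c)] every state vertex of $\tilde{\mathcal G}$ is accessible, and there
is no $S$-dilation;
\item[d)] every state vertex of $\tilde{\mathcal G}$ is accessible, and there
are $n$ $S$-disjoint edges.
\end{enumerate}
When they hold, every generic realization, and hence almost every realization,
is controllable.
\end{theorem}

\begin{pf}
\textit{Necessity}, a) $\Rightarrow$ b) $\Rightarrow$ c) $\Rightarrow$ d):
Let $\theta$ be controllable, so that $K(\theta)=0$. No edge enters the set of
nonaccessible state vertices from outside. The space of row vectors supported
on this set is therefore annihilated by each $B_i$ and invariant under each
$A_i$. So it lies in $K(\theta)$, and the set is empty. Also, $qH=0$ implies
$q\in K(\theta)$, so $H$ has rank $n$ at $\theta$. This proves b).

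If $H$ has rank $n$ at some realization, then the rows in any set $S$ are
linearly independent there. They vanish outside the columns $T(S)$, so
$|T(S)|\ge|S|$. Hence b) implies c). By Hall's theorem, c) implies d).

\textit{Sufficiency}, d) $\Rightarrow$ a):
By Lemma~\ref{match}, among the columns of the matrices $WB_i$ and $WA^n$
there are $n$ that are linearly independent at $\theta^\circ$. As a function
of the parameters, the determinant of these $n$ columns is a polynomial with
integer coefficients, and it is nonzero at $\theta^\circ$. It is therefore
nonzero at every generic $\theta$, which gives $L(\theta)=0$. By
Lemma~\ref{access}, $K(\theta)=0$, so $\theta$ is controllable. \qed
\end{pf}

\begin{remark}
For $m=1$, Theorem~\ref{main} is the criterion of \citet{Lin} and \citet{SP}.
It also contains the sufficient condition of \citet{LLC} on the uncolored
union graph, since forgetting the colors preserves accessibility and cannot
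increase $|T(S)|$.
\end{remark}

\subsection{Illustrative Example}

Let $n=4$, $m=2$, $r=1$, $B_2=0$ and
\[
A_1=\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&\theta_3&\theta_4&0\\
0&\theta_5&0&0\end{bmatrix},\quad
B_1=\begin{bmatrix}\theta_1\\ \theta_2\\0\\0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0&0&0\\0&0&\theta_6&0\\0&0&0&0\\
0&0&0&0\end{bmatrix}.
\]
All state vertices are accessible, and the edges carrying
$\theta_1,\theta_4,\theta_5,\theta_6$ form the only set of four $S$-disjoint
edges.

For any scalars $c_1,c_2$, the matrix $[c_1A_1+c_2A_2,\;c_1B_1+c_2B_2]$ has at
most three nonzero columns. So every weighted sum of the subsystems is
uncontrollable and has a nonzero left null vector, although $g$-rank $H=4$.
One therefore cannot pass from left null vectors of the weighted sums to a
left null vector of $H$, as the original argument does.

The realization $\theta^\circ=(1,0,0,1,1,1)$ is not controllable either. With
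$\mathbf e_1,\ldots,\mathbf e_4$ the standard basis, its controllable subspace
is spanned by $\mathbf e_1$. The extra input makes up for the two deleted
edges. At $\theta^\circ$ the third column of $A^4$ is
$z=\mathbf e_2+\mathbf e_3+\mathbf e_4$, and
\[
B_1=\mathbf e_1,\qquad z,\qquad A_2z=\mathbf e_2,\qquad A_1A_2z=\mathbf e_4
\]
form a basis, in agreement with Lemma~\ref{match}. By Lemma~\ref{access}, the
extra input can be dropped at a generic realization. This is confirmed by
\[
\det[B_1,\;A_2A_1B_1,\;A_1^2B_1,\;A_1B_1]
=\theta_1\theta_2^3\theta_3^2\theta_4\theta_5\theta_6 .
\]

\section{Conclusions and Future Work}

The colored union graph criterion for switched linear systems with independent
parameters has been derived from two counting arguments, one for each graphic
condition. Accessibility makes the extra input matrix $A^n$ generically
redundant, and $n$ $S$-disjoint edges make the system with that input
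controllable. Both arguments use the independence of the parameters.
Lemma~\ref{access} needs each parameter to occur in a single equation, and
Lemma~\ref{match} needs $\theta^\circ$ to be a realization. As \citet{LLC}
show, the criterion can fail when subsystems share parameters. Whether the
extra input leads to a criterion in that setting is left for future work.

\begin{thebibliography}{99}

\bibitem[Hall(1935)]{Hall}
Hall, P., 1935. On representatives of subsets. Journal of the London
Mathematical Society 10, 26--30.

\bibitem[Hosoe and Matsumoto(1979)]{HM}
Hosoe, S., Matsumoto, K., 1979. On the irreducibility condition in the
structural controllability theorem. IEEE Transactions on Automatic Control 24,
963--966.

\bibitem[Lang(2002)]{Lang}
Lang, S., 2002. Algebra, revised 3rd edition. Springer.

\bibitem[Lin(1974)]{Lin}
Lin, C.-T., 1974. Structural controllability. IEEE Transactions on Automatic
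Control 19, 201--208.

\bibitem[Liu et~al.(2013)]{LLC}
Liu, X., Lin, H., Chen, B.M., 2013. Structural controllability of switched
linear systems. Automatica 49, 3531--3537. arXiv:1106.1703.

\bibitem[Murota(1987)]{Mur}
Murota, K., 1987. Systems Analysis by Graphs and Matroids. Springer.

\bibitem[Pequito and Pappas(2015)]{PP}
Pequito, S., Pappas, G.J., 2015. Structural minimum controllability problem
for linear continuous-time switching systems. arXiv:1507.07207.

\bibitem[Reinschke(1988)]{Rein}
Reinschke, K.J., 1988. Multivariable Control: A Graph-Theoretic Approach.
Springer.

\bibitem[Shields and Pearson(1976)]{SP}
Shields, R.W., Pearson, J.B., 1976. Structural controllability of multiinput
linear systems. IEEE Transactions on Automatic Control 21, 203--212.

\bibitem[Sun et~al.(2002)]{SGL}
Sun, Z., Ge, S.S., Lee, T.H., 2002. Controllability and reachability criteria
for switched linear systems. Automatica 38, 775--786.

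\bibitem[van~der Woude(2017)]{vdW}
van der Woude, J., 2017. Zero controllability in discrete-time structured
systems. arXiv:1703.08394.

\bibitem[Xie and Wang(2003)]{XW}
Xie, G., Wang, L., 2003. Controllability and stabilizability of switched
linear systems. Systems \& Control Letters 48, 135--155.

\bibitem[Yin et~al.(2025)]{Yin}
Yin, H., Li, Y., Du, O., Sinopoli, B., Chen, X., 2025. Switched linear
ensemble systems and structural controllability. arXiv:2512.06561.

\bibitem[Zhang et~al.(2025)]{ZXL}
Zhang, Y., Xia, Y., Li, A., 2025. Generalized cactus and structural
controllability of switched linear continuous-time systems. IEEE Transactions
on Automatic Control.

\end{thebibliography}

\end{document}
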